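# Which Parameters of an ARX System Admit Exact Confidence Regions?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *Sign-Perturbed Sums* (SPS) method covers the whole parameter vector of an ARX system with an *exact* probability under independent, symmetric, possibly nonstationary noise. We determine when any method can do this informatively for a *linear function* of the parameters. Let $p$ be the number of nuisance parameters and $k$ the first autoregressive lag that they affect. If $p\ge k$, then for every sample size, and for generic inputs and initial conditions, exactness forces the probability of including a candidate value to be *independent of the outputs*. This holds even if the noise is Gaussian, with variances free to vary in an arbitrarily short interval. For example, if the initial output is nonzero, every exact 95% region for the input coefficient of a first-order ARX system has infinite length with probability at least 95% under Gaussian noise. If $p<k$, we construct an exact region. For stable systems driven by regular i.i.d. inputs and noises, it eventually excludes any given false value.

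*Keywords:* system identification, confidence regions, finite sample results, nuisance parameters, bounded completeness

## 1. INTRODUCTION

The user of an identified model often needs to certify only one quantity, such as an input coefficient. The other parameters are then *nuisance parameters*, which a confidence statement has to eliminate.

The SPS method of Csáji et al. [2012] gives *joint* confidence regions for Finite Impulse Response (FIR) and Autoregressive Exogenous (ARX) systems. They are built around the least-squares (LS) estimate, and their coverage is exact whenever the noises are independent and symmetric. Carè et al. [2024] proved strong consistency for ARX systems, and Szentpéteri et al. [2026] obtained exact joint regions for separable nonlinear models. Projecting such a region onto one coordinate, however, only guarantees a lower bound on the coverage.

Exact elimination of nuisance parameters has been achieved in related settings. With *exogenous* regressors, one can use contrasts that annihilate them (Pouliot [2024], Halkiewicz [2026]). With lagged outputs, exact tests are available when the noise distribution is *known up to one scale factor* (Kiviet and Dufour [1997]). Neither approach covers ARX systems under the assumptions of SPS.

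On the negative side, Dutz and Zhang [2025] characterize the hypotheses that admit randomization tests, which leaves other kinds of tests open. The unbounded confidence sets of Gleser and Hwang [1987] are caused by nearly unidentifiable parameters. The obstruction found here is present for well identified parameters, too. It is *bounded completeness* in the sense of Lehmann and Scheffé [1950]. This property often fails for curved exponential families (Wijsman [1958], Linnik [1967]), and we show that it holds for ARX systems with time-varying noise variances.

We obtain a dichotomy. For generic inputs and initial conditions, informative exact regions exist *if and only if the number of nuisance parameters is smaller than the first autoregressive lag that they affect* (given at least one more observation than nuisance parameters). The negative half applies to all measurable, possibly randomized, methods and to all sample sizes. Its main tool is the sign-perturbed trajectory of SPS, which turns out to govern every exact method.

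Section 2 explains the ideas on three small systems. Section 3 states the general results, which are proved in the Appendix.

## 2. IDEAS AND INTRODUCTORY EXAMPLES

This section is informal. The noises $(N_t)_t$ are independent and symmetric about zero, and $\hat N_t(\theta)$ denotes the prediction error of the model $\theta$.

### 2.1 Second-order FIR Systems

Let $Y_t=b_1^*U_{t-1}+b_2^*U_{t-2}+N_t$, and suppose that only $b_1^*$ is of interest. The *contrast*

$$U_{t-2}\hat N_{t+1}(\theta)-U_{t-1}\hat N_t(\theta)$$

does not depend on $b_2$, and it changes sign when the two prediction errors do. At $b_1=b_1^*$, disjoint pairs of observations thus give independent symmetric variables, from which an exact region can be built.

### 2.2 First-order ARX Systems

Now let $Y_t=-a_1^*Y_{t-1}+b_1^*U_{t-1}+N_t$, with $a_1^*$ as the nuisance parameter. Take $n=2$, $Y_0=1$ and the candidate value $b_1=0$, and write $c=-a_1$. SPS multiplies the prediction errors by signs $\alpha_t$ and feeds them back into the model. The resulting outputs are

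$$\begin{aligned}
&(Y_1,\;2cY_1-Y_2) &&\text{for }\alpha=(1,-1),\\
&(2c-Y_1,\;Y_2+2c^2-2cY_1) &&\text{for }\alpha=(-1,1),\\
&(2c-Y_1,\;2c^2-Y_2) &&\text{for }\alpha=(-1,-1).
\end{aligned}$$

An analogue of the contrast would be a statistic that changes sign under one of these maps *for all* $c$. In the first two cases, some $c$ leaves the data unchanged (if $Y_1\ne0$), so the statistic must vanish. In the third case, the compositions of two maps generate all translations of the plane. The statistic is then constant, and hence zero again.

An exact method does not have to be based on contrasts. We will prove, however, that when no contrast exists, no other exact method is informative either.

### 2.3 Second-order AR Systems

Finally, let $Y_t=-a_1^*Y_{t-1}-a_2^*Y_{t-2}+N_t$. If $a_2^*$ is the nuisance parameter, then

$$Y_{t-2}\hat N_{t+1}(\theta)-Y_{t-1}\hat N_t(\theta)$$

is a contrast, since its weights are determined before $N_t$ enters the system. Hence $a_1^*$ has an informative exact region. We will see that, generically, $a_2^*$ has none.

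In general, eliminating $p$ parameters takes $p+1$ observations, while the noise reaches the nuisance regressors after $k$ steps. This suggests the condition $p<k$.

## 3. GENERAL ARX SYSTEMS

Consider the system

$$Y_t=\varphi_t^T\theta^*+N_t,\qquad t=1,\dots,n,$$

$$\varphi_t\triangleq[-Y_{t-1},\dots,-Y_{t-n_a},U_{t-1},\dots,U_{t-n_b}]^T,$$

with parameters $\theta=[a_1,\dots,a_{n_a},b_1,\dots,b_{n_b}]^T\in\mathbb R^d$.

**Assumption 1.** The orders $n_a,n_b\ge0$ are given.

**Assumption 2.** The noises $N_1,\dots,N_n$ are independent and symmetric about zero. Their distributions are unknown and may differ.

**Assumption 3.** The vector $w$ of initial outputs $(Y_t)_{t=1-n_a}^0$ and inputs $(U_t)_{t=1-n_b}^{n-1}$ is known and deterministic.

If $w$ is random and independent of the noise, exactness is understood conditionally on $w$.

The quantity of interest is $\psi^*\triangleq C\theta^*$, where $C\in\mathbb R^{r\times d}$ has full row rank. Let $\Theta_\psi\triangleq\{\theta:C\theta=\psi\}$ and $V\triangleq\ker C$, and define

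$$p\triangleq\dim V,\qquad k\triangleq\min\{j\le n_a:\text{ the coordinate }a_j\text{ does not vanish identically on }V\},$$

with $k=\infty$ if there is no such $j$.

A *confidence region* is a set $\Psi(Y,\zeta)\subseteq\mathbb R^r$. Here $Y=(Y_1,\dots,Y_n)$, and $\zeta$ is an auxiliary random element, independent of the noise. The region may depend on $w$, and its indicator is jointly measurable in $(\psi,Y,\zeta)$. We fix $\delta\in(0,1)$ and write

$$\rho_\psi(y)\triangleq\mathbb P(\psi\in\Psi(y,\zeta)).$$

**Definition 1.** The region is

- *exact*, if $\mathbb P(\psi^*\in\Psi)=1-\delta$ for all $\theta^*$ and all noises satisfying Assumption 2;
- *locally exact at* $\psi$, if this equality holds for all $\theta^*$ in some nonempty, relatively open subset of $\Theta_\psi$, and all independent centered Gaussian noises whose vector of variances lies in some nonempty open subset of $(0,\infty)^n$;
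- *blind at* $\psi$, if $\rho_\psi(y)=1-\delta$ for Lebesgue almost all $y\in\mathbb R^n$.

An exact region is locally exact at every $\psi$. If the noises have densities, a region that is blind at $\psi$ includes $\psi$ with probability $1-\delta$, however far $\psi$ is from the truth.

**Theorem 1.** *Let Assumptions 1–3 hold, let $p\ge k$ and let $n\ge1$. There is a polynomial $Q(\psi,w)$, with $Q(\psi,\cdot)\not\equiv0$ for every $\psi$, that has the following property. If $Q(\psi,w)\neq0$, every region that is locally exact at $\psi$ is blind at $\psi$.*

*If $k=1$, one can take $Q=\|\Pi_V\varphi_1\|^2$, where $\Pi_V$ is the orthogonal projection onto $V$.*

**Corollary 1.** *In the setting of Theorem 1, assume $Q(\cdot,w)\not\equiv0$, which holds for all $w$ outside a proper algebraic set. Let $\Psi$ be locally exact at every $\psi$, and let $\hat\psi(Y)$ be any point estimate. Then, for every $\theta^*$ and all noises with densities,*

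$$\mathbb P(\operatorname{vol}\Psi=\infty)\ge1-\delta,\qquad\mathbb P(\hat\psi\in\operatorname{int}\Psi)\le1-\delta .$$

In particular, such a region cannot always contain a neighborhood of the LS estimate.

For $p<k$ we combine contrasts with the idea of predictable sign tests (Campbell and Dufour [1995]). Let $v_1,\dots,v_p$ be a basis of $V$.

**Construction of the Confidence Regions ($p<k$):**

1. Form $J=\lfloor n/(p+1)\rfloor$ consecutive blocks of $p+1$ observations. Let $Y_{(j)}$ be the outputs of block $j$, and let $\Phi_j$ be the matrix whose rows are its regressors.

2. For a candidate $\psi$, take any $\theta\in\Theta_\psi$ and compute
$$e_j(\psi)\triangleq\det[\Phi_jv_1,\dots,\Phi_jv_p,\;Y_{(j)}-\Phi_j\theta].$$
The result does not depend on the choice of $\theta$.

3. Let $\hat\theta_j$ be the minimum-norm LS estimate from the data preceding block $j$, with $\hat\theta_1=0$. Continue those data through block $j$, using the model $\hat\theta_j$ with zero noise. Let $\hat e_j(\psi)$ be the determinant of step 2 computed from this continuation.

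4. Let $Z(\psi)$ count the blocks in which $e_j(\psi)$ and $\hat e_j(\psi)$ have the same sign. A zero $\hat e_j$ counts as positive, and a zero $e_j$ receives an independent random sign $\beta_j$. Draw an independent $\varepsilon$, uniform on $(0,1)$, and set
$$\Psi_n\triangleq\{\psi:Z(\psi)+\varepsilon\le c_J\},$$
where $c_J$ is the $(1-\delta)$-quantile of $\mathrm{Binomial}(J,1/2)+\varepsilon$.

**Theorem 2.** *Under Assumptions 1–3, if $p<k$ and $n\ge p+1$, the region $\Psi_n$ is exact for every $w$.*

*Suppose also that the system is stable, the noises are i.i.d. with an everywhere positive density, and the inputs are i.i.d. with a density and independent of the noises. Let both have finite variance. Then each fixed $\psi\ne\psi^*$ is almost surely excluded from $\Psi_n$ for all large $n$.*

Theorem 1 rests on a criterion that needs no genericity. Let $\hat N_t(\theta,y)\triangleq y_t-\varphi_t(y)^T\theta$. For $\alpha\in\{\pm1\}^n$, let $T_{\theta,\alpha}y$ be the sign-perturbed trajectory of Csáji et al. [2012], which is determined by

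$$\hat N_t(\theta,T_{\theta,\alpha}y)=\alpha_t\hat N_t(\theta,y),\qquad t=1,\dots,n .$$

**Definition 2.** An *$\alpha$-contrast for $\psi$* is a nonzero $h\in L^\infty(\mathbb R^n)$ such that $h\circ T_{\theta,\alpha}=-h$ for all $\theta\in\Theta_\psi$.

**Theorem 3.** *Under Assumptions 1–3, fix any $n$, $w$ and $\psi$. There is a region that is locally exact and not blind at $\psi$ if and only if there is an $\alpha$-contrast for $\psi$ for some $\alpha$.*

**Remarks.** For a scalar $\psi$ and $d\ge2$, the condition $p<k$ holds in only three cases:

- the system is FIR;
- $n_a=1$ and $\psi$ is a multiple of $a_1$;
- $(n_a,n_b)=(2,0)$ and $\psi$ is a multiple of $a_1$.

Indeed, $p=d-1\ge1$. If $n_a\ge1$ and $\psi$ is not a multiple of $a_1$, then $k=1$. If $\psi$ is a multiple of $a_1$ and $n_a\ge2$, then $k=2$.

Theorem 1 concerns one value of $\psi$ at a time, so it also applies to tests of a single linear hypothesis. Examples with $k=1$ are the order test $a_{n_a}=0$ for $n_a\ge2$, and the test of a given static gain for $n_a,n_b\ge1$. Prior knowledge that the system is stable does not help, since only local exactness is used.

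For $k=1$ the condition on $w$ is sharp. If $\Pi_V\varphi_1=0$, then $\hat N_1(\theta,y)$ is the same for all $\theta\in\Theta_\psi$, and its sign is a contrast. For the coefficient $b_1$ of a first-order ARX system, the condition reads $Y_0\ne0$.

## 4. CONCLUDING REMARKS

SPS achieves exact coverage for all the parameters of an ARX system at once. We have shown how far this can be carried over to linear functions of the parameters. It can be done when $p<k$. When $p\ge k$, for generic inputs and initial conditions, no informative method does it at any sample size.

In the latter case, an informative region with guaranteed coverage must over-cover for some systems and noises. Some conservatism, as in projected SPS regions, is therefore unavoidable. The results do not quantify how small it can be made. They also rely on time-varying noise variances, and do not settle the case of identically distributed noises.

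## APPENDIX

We prove Theorem 3 first, then Theorem 1 with its corollary, and finally Theorem 2. Identities in $L^\infty=L^\infty(\mathbb R^n)$ hold almost everywhere.

### Triangular Maps

We identify $y\in\mathbb R^n$ with $(1,y)$, so that affine maps become matrices indexed by $0,\dots,n$. Let $G$ be the group of unit lower triangular matrices, and $\mathfrak g$ the Lie algebra of strictly lower triangular ones. We use three standard facts (Corwin and Greenleaf [1990], Sections 1.1–1.2).

- The map $\exp:\mathfrak g\to G$ is a polynomial bijection with polynomial inverse $\log$.
- For a subalgebra $\mathfrak h$, the set $H=\exp\mathfrak h$ is the connected subgroup with Lie algebra $\mathfrak h$, and it is closed.
- There is a polynomial map $\pi$ on $G$ such that $\pi(g)=\pi(g')$ if and only if $Hg=Hg'$. It consists of the last coordinates of a weak Malcev coordinate system passing through $\mathfrak h$.

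Let $L_\theta\in G$ be the map $y\mapsto\hat N(\theta,y)$, and let $D_\alpha\triangleq\operatorname{diag}(1,\alpha)$. Then

$$T_{\theta,\alpha}=L_\theta^{-1}D_\alpha L_\theta$$

is a volume preserving involution, polynomial in $\theta$. Fix $\theta_0\in\Theta_\psi$ and put

$$X_\alpha(\theta)\triangleq\log(T_{\theta,\alpha}T_{\theta_0,\alpha})\in\mathfrak g .$$

For $f\in L^\infty$, the stabilizer $\{g\in G:f\circ g=f\}$ is a closed subgroup. Let $\mathfrak s(f)$ be its Lie algebra. Write $\langle f,\chi\rangle\triangleq\int f\chi$, and let $\partial_X$ be differentiation along the divergence-free vector field $y\mapsto Xy$. Then

$$X\in\mathfrak s(f)\iff\langle f,\partial_X\chi\rangle=0\ \text{ for all }\chi\in C_c^\infty(\mathbb R^n).\tag{1}$$

**Lemma 1.** *If a region is locally exact at $\psi$, then $f\triangleq\rho_\psi-(1-\delta)$ satisfies*

$$\sum_{\alpha}f\circ T_{\theta,\alpha}=0\quad\text{for all }\theta\in\Theta_\psi .\tag{2}$$

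**Proof.** Consider

$$(\theta,\mu)\mapsto\int f(y)\exp\Big(-\sum_t\mu_t\hat N_t(\theta,y)^2\Big)dy$$

on $\Theta_\psi\times(0,\infty)^n$. In a small complex neighborhood of any point of this set, the real part of the sum is at least $c\|y\|^2-c'$ with $c>0$. The function is therefore real analytic. It vanishes on an open set, and hence everywhere.

Fix $\theta$, substitute $z=L_\theta y$, fold the integral onto the positive orthant, and put $u_t=z_t^2$. We find that

$$u\mapsto\prod_tu_t^{-1/2}\sum_\alpha f(L_\theta^{-1}D_\alpha\sqrt u)$$

has zero Laplace transform, so it vanishes almost everywhere. The sum over $\alpha$ is unchanged by sign changes of $z$, which gives (2). □

### Averaging Lemma

Call $f$ *$\alpha$-rigid* if $f\circ T_{\theta,\alpha}$ is the same for all $\theta\in\Theta_\psi$. The next lemma uses the principle, known from homogeneous dynamics (e.g., Shah [1994]), that limits along polynomial curves acquire additional invariance.

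**Lemma 2.** *There are linear operators $P_\alpha$ on $L^\infty$ with the following properties.*

*(a) If $f$ satisfies (2), then $\sum_\alpha P_\alpha f=0$.*

*(b) If $f$ is $\alpha$-rigid, then $P_\alpha f=f\circ T_{\theta_0,\alpha}$.*

*(c) If $f$ is not $\alpha$-rigid, then $\dim\mathfrak s(P_\alpha f)>\dim\mathfrak s(f)$.*

**Proof.** Choose finitely many $\theta_1,\theta_2,\ldots\in\Theta_\psi$ such that, for each $\alpha$, the matrices $X_\alpha(\theta_i)$ span the same space as $\{X_\alpha(\theta):\theta\in\Theta_\psi\}$. Take a polynomial curve $\theta(\tau)$ in $\Theta_\psi$ with $\theta(i)=\theta_i$, including $i=0$. Define

$$P_\alpha f\triangleq\lim_{N}\frac1{\log N}\int_1^Nf\circ T_{\theta(\tau),\alpha}\,\frac{d\tau}\tau ,$$

where the weak-* limit is taken along a fixed free ultrafilter on the integers $N\ge2$. It exists by weak-* compactness. Linearity, (a) and (b) are immediate.

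To prove (c), write

$$T(\tau)=T_{\theta(\tau),\alpha},\qquad f_\tau=f\circ T(\tau),\qquad M=T^{-1}T'\in\mathfrak g .$$

We have $\mathfrak s(f_\tau)=T(\tau)^{-1}\mathfrak s(f)T(\tau)$. Let $\Pi_\tau$ be the orthogonal projection of $\mathfrak g$ onto this space in the Frobenius inner product, and put $B(\tau)\triangleq M(\tau)-\Pi_\tau M(\tau)$. Both $\Pi_\tau$ and $B(\tau)$ are rational in $\tau$, without real poles.

*Step 1: $\int_0^\infty\|B\|\,d\tau=\infty$.* Suppose not. By Grönwall's inequality, the solution of $K'=KB$, $K(0)=T(0)$, is bounded on $[0,\infty)$. The matrix $S\triangleq TK^{-1}$ satisfies

$$S(0)=I,\qquad S'=T(M-B)T^{-1}S,\qquad T(M-B)T^{-1}\in\mathfrak s(f).$$

Hence $S(\tau)\in H\triangleq\exp\mathfrak s(f)$. With the map $\pi$ belonging to $H$,

$$\pi(T(\tau)T(0))=\pi(K(\tau)T(0)).$$

The left side is polynomial in $\tau$ and the right side is bounded for $\tau\ge0$, so both equal $\pi(I)$. Thus $T(\tau)T(0)\in H$ for all $\tau\ge0$. By the choice of the curve, $X_\alpha(\theta)\in\mathfrak s(f)$ for all $\theta\in\Theta_\psi$. This gives $f\circ T_{\theta,\alpha}=f\circ T_{\theta_0,\alpha}$, so $f$ is $\alpha$-rigid, a contradiction.

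*Step 2: a new invariance.* Since $B$ is rational, Step 1 gives

$$B(\tau)=\tau^\gamma\big(B_\infty+O(1/\tau)\big),\qquad B_\infty\ne0,\quad\gamma\ge-1 .$$

Let $\chi\in C_c^\infty$. The function $u(\tau)\triangleq\langle f_\tau,\chi\rangle=\langle f,\chi\circ T(\tau)^{-1}\rangle$ is bounded. By (1),

$$u'(\tau)=-\langle f_\tau,\partial_{M}\chi\rangle=-\langle f_\tau,\partial_{B}\chi\rangle .$$

Consequently,

$$\langle f_\tau,\partial_{B_\infty}\chi\rangle=-\tau^{-\gamma}u'(\tau)+O(1/\tau).$$

As $\tau^{-\gamma-1}$ is positive and nonincreasing, integration by parts shows that $\int_1^N\tau^{-\gamma-1}u'(\tau)\,d\tau$ is bounded in $N$. After division by $\log N$ we obtain $\langle P_\alpha f,\partial_{B_\infty}\chi\rangle=0$. Hence $B_\infty\in\mathfrak s(P_\alpha f)$.

*Step 3: no dimension is lost.* The bounded rational function $\Pi_\tau$ converges to an orthogonal projection $\Pi_\infty$ of rank $\dim\mathfrak s(f)$. For $X$ in its range,

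$$\langle f_\tau,\partial_X\chi\rangle=\langle f_\tau,\partial_{X-\Pi_\tau X}\chi\rangle\to0,$$

so $X\in\mathfrak s(P_\alpha f)$. Finally, $\Pi_\tau B(\tau)=0$ implies $\Pi_\infty B_\infty=0$. Therefore $B_\infty$ is outside the range of $\Pi_\infty$, and (c) follows. □

### Proof of Theorem 3

Let $h$ be an $\alpha$-contrast. If $\theta^*\in\Theta_\psi$, then $Y$ and $T_{\theta^*,\alpha}Y$ have the same distribution. Thus $\mathbb E\,h(Y)=0$ when the noises have densities. For small $c>0$, including $\psi$ with probability $1-\delta+c\,h(Y)$ is locally exact and not blind.

Conversely, assume that there is no contrast. If $f$ is $\alpha$-rigid, then $h=f-f\circ T_{\theta_0,\alpha}$ satisfies $h\circ T_{\theta,\alpha}=-h$ for all $\theta\in\Theta_\psi$. Hence $h=0$, that is, $P_\alpha f=f$.

Put $\Sigma\triangleq\sum_\alpha P_\alpha$ and $\mathcal V_j\triangleq\operatorname{span}\{f:\dim\mathfrak s(f)\ge j\}$. Then $\mathcal V_0=L^\infty$, and $\mathcal V_j=\{0\}$ for $j>\dim\mathfrak g$. If $\dim\mathfrak s(f)\ge j$, Lemma 2 gives

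$$\Sigma f-c(f)f\in\mathcal V_{j+1},$$

where $c(f)$ is the number of $\alpha$ for which $f$ is $\alpha$-rigid. The all-one sign vector always counts, so $1\le c(f)\le2^n$.

Thus $\Sigma$ preserves each $\mathcal V_j$. Moreover, with $q(x)\triangleq\prod_{c=1}^{2^n}(x-c)$, the operator $q(\Sigma)$ maps $\mathcal V_j$ into $\mathcal V_{j+1}$. It follows that $q(\Sigma)^{1+\dim\mathfrak g}=0$. Since $q(0)\ne0$, the operator $\Sigma$ is injective. By Lemma 1 and Lemma 2(a), every region that is locally exact at $\psi$ is blind at $\psi$. □

### Excluding Contrasts

The following lemma is a variant of the Chevalley–Rosenlicht description of unipotent orbits. In its proof, "generic" means outside a proper algebraic set.

**Lemma 3.** *Let $H=\exp\mathfrak h$ for a subalgebra $\mathfrak h\subseteq\mathfrak g$, and let $T$ be an affine map. If $Ty\in Hy$ on a nonempty open set, then $Ty\in Hy$ for almost all $y$.*

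**Proof.** By triangularity, $e^X$ fixes the first $t-1$ coordinates of $y$ if and only if $(Xy)_s=0$ for $s<t$. In that case it adds $(Xy)_t$ to the $t$-th coordinate. Let $r_t$ be the generic rank of the linear map $X\mapsto((Xy)_s)_{s\le t}$ on $\mathfrak h$.

We construct rational $H$-valued maps $g_t$ such that, generically, $g_t(y)Ty$ and $y$ share their first $t$ coordinates. Start with $g_0=I$. Given $g_{t-1}$, write $y'=g_{t-1}(y)Ty$.

If $r_t>r_{t-1}$, linear algebra gives a rational $X(y)\in\mathfrak h$ for which the first $t$ entries of $X(y)y$ are $0,\dots,0,1$. The same holds for $X(y)y'$, since $y$ and $y'$ share their first $t-1$ coordinates. We take $g_t=\exp((y_t-y_t')X(y))\,g_{t-1}$.

If $r_t=r_{t-1}$, then for generic $y$, any point of $Hy$ that shares the first $t-1$ coordinates of $y$ also shares the $t$-th. So the rational functions $y_t'$ and $y_t$ agree on an open set, and hence identically. We take $g_t=g_{t-1}$.

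The case $t=n$ proves the lemma. □

The all-one sign vector has no contrast. Fix any other $\alpha$, drop it from the notation, and define

$$A\triangleq\{t:\alpha_t=-1\},\qquad\mathcal F\triangleq\{y:\hat N_t(\theta_0,y)=0\text{ for all }t\in A\}.$$

The set $\mathcal F$ consists of the fixed points of $T_{\theta_0}$. Its elements are polynomial functions of $\theta_0$, $w$ and the free coordinates $(y_t)_{t\notin A}$. For $y\in\mathcal F$ and $t\in A$, let

$$F_t(\theta)\triangleq\tfrac12\big(L_{\theta_0}X(\theta)y\big)_t .$$

**Lemma 4.** *If, for some $y\in\mathcal F$, the functions $(F_t)_{t\in A}$ are linearly independent on $\Theta_\psi$, there is no $\alpha$-contrast for $\psi$.*

**Proof.** Suppose that $h\circ T_\theta=-h$ for all $\theta\in\Theta_\psi$, and let $H=\exp\mathfrak s(h)$. The maps $T_\theta T_{\theta_0}$ stabilize $h$ and form a connected set containing $I$. Hence $\mathfrak p\triangleq\operatorname{span}\{X(\theta):\theta\in\Theta_\psi\}$ lies in $\mathfrak s(h)$.

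Conjugation by $T_{\theta_0}$ inverts $T_\theta T_{\theta_0}$, so it acts as $-1$ on $\mathfrak p$. For $X\in\mathfrak p$ and $x\in\mathcal F$, we get

$$T_{\theta_0}(e^Xx)=e^{-2X}(e^Xx)\in H(e^Xx).$$

By linear independence, the vectors $(F_t(\theta))_{t\in A}$ span $\mathbb R^A$. This says that $(X,x)\mapsto e^Xx$ is a submersion at $(0,y)$, so its image contains an open set. By Lemma 3, $T_{\theta_0}x\in Hx$ for almost all $x\in\mathbb R^n$.

Fix a Borel version of $h$. Call $x$ good if $h(gx)=h(x)$ for Haar almost all $g\in H$. Almost all points are good, by Fubini's theorem. Two good points of one orbit have the same value of $h$, since translations preserve Haar null sets. For almost all $x$, the points $x$ and $T_{\theta_0}x$ are good and lie in one orbit. Hence $h=h\circ T_{\theta_0}=-h$, and $h=0$. □

The functions $F_t$ can be computed explicitly. Put $R\triangleq I-L_\theta L_{\theta_0}^{-1}$, which is strictly lower triangular and linear in $\theta-\theta_0$. A *path* from $u$ to $t$ is a sequence of integers $u=s_0<\dots<s_l=t$, where $l\ge0$. Let $\nu$ denote the number of sign changes in $\alpha_{s_0},\dots,\alpha_{s_l}$.

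**Lemma 5.** *For $y\in\mathcal F$ and $t\in A$,*

$$F_t(\theta)=\sum_{u\in A,\;u\le t}\Gamma_{tu}\;\varphi_u(y)^T(\theta-\theta_0),\qquad
\Gamma_{tu}\triangleq\sum_{\text{paths }u\to t}\frac1{1+\nu}\prod_{i=1}^lR_{s_is_{i-1}} .\tag{3}$$

**Proof.** Let $R_\pm=(R\pm DRD)/2$. Then $R_+$ keeps the entries of $R$ between equal signs, and $R_-$ keeps those between opposite signs. With $W=(I-R_+)^{-1}R_-$,

$$L_{\theta_0}T_\theta T_{\theta_0}L_{\theta_0}^{-1}=(I-R)^{-1}(I-DRD)=(I-W)^{-1}(I+W).$$

As $W$ is nilpotent, the logarithm of this matrix is $2\sum_{j\text{ odd}}W^j/j$.

We apply it to $z=L_{\theta_0}y$, which satisfies $Dz=z$. The vector $R_-z$ vanishes outside $A$, and for $u\in A$ its entry is $(Rz)_u=\varphi_u^T(\theta-\theta_0)$. Also,

$$W^jz=W^{j-1}(I-R_+)^{-1}R_-z .$$

The $(t,u)$ entry of $W^{j-1}(I-R_+)^{-1}$ is the sum of the products in (3) over the paths with $\nu=j-1$. Every path between two points of $A$ has even $\nu$, so (3) follows. □

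The weights $1/(1+\nu)$ in (3) are all positive, which will rule out cancellations.

### Scaling

Define $\xi_{t,i}\triangleq y_{t-i}$ for $i\le n_a$ and $\xi_{t,i}\triangleq U_{t-i+n_a}$ for $n_a<i\le d$. Here $y_s$ is an initial output when $s\le0$. Let $\eta_i$ be the signed unit vector for which $\varphi_t^T\eta_i=\xi_{t,i}$.

For $\lambda>0$, let $\Lambda=\operatorname{diag}(\lambda^{-1},\dots,\lambda^{-d})$. The substitution

$$y_t\to\lambda^{-t}y_t,\qquad U_t\to\lambda^{n_a-t}U_t,\qquad\theta\to\Lambda\theta\tag{4}$$

conjugates $L_\theta$ by $\operatorname{diag}(1,\lambda^{-1},\dots,\lambda^{-n})$. It multiplies $\varphi_t^T\theta$, $\hat N_t$ and $F_t$ by $\lambda^{-t}$.

Every subspace of $\mathbb R^d$ has an *echelon basis*, in which $v_j\in\eta_{i_j}+\operatorname{span}\{\eta_i:i>i_j\}$ and $i_1<i_2<\cdots$. For such vectors, as $\lambda\to\infty$,

$$(\Lambda\theta_0,\;\lambda^{i_1}\Lambda v_1,\;\lambda^{i_2}\Lambda v_2,\dots)\to(0,\;\eta_{i_1},\;\eta_{i_2},\dots).\tag{5}$$

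Consider a property of $(\theta_0,v_1,v_2,\dots)$ that is open, and is unaffected by (4) and by rescaling the $v_j$. By (5), it suffices to verify it for the limiting tuple.

### Proof of Theorem 1

By Theorem 3, it is enough to verify the hypothesis of Lemma 4 for every nonempty $A$.

**The case $k=1$.** Assume $\Pi_V\varphi_1\ne0$. Two nonzero linear forms on $V$ are simultaneously nonzero somewhere. So there is $v\in V$ with $\varphi_1^Tv\ne0$ and with first coordinate $a_1(v)\ne0$.

Let $u_0=\min A$, and choose $y\in\mathcal F$ with $\varphi_{u_0}(y)^Tv\ne0$. This is automatic for $u_0=1$. Otherwise it is achieved through the free coordinate $y_{u_0-1}$.

On the line $\theta=\theta_0+\tau v$, the entries of $R$ are multiples of $\tau$, and $R_{s,s-1}=-\tau a_1(v)$ for $s\ge2$. The unique longest path in (3) starts at $u_0$ and takes unit steps. Therefore $F_t$ has degree exactly $t-u_0+1$ in $\tau$. The degrees are distinct, so the $F_t$ are linearly independent.

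**The general case.** Take the first $k$ vectors $v_1,\dots,v_k$ of an echelon basis of $V$. They exist because $p\ge k$, and $i_1=k\le n_a$. We will prove the following.

(∗) *For some $w$ and some $y\in\mathcal F$, the $(F_t)_{t\in A}$ are linearly independent on $\theta_0+\operatorname{span}\{v_1,\dots,v_k\}$.*

This property is the nonvanishing of some maximal minor of the coefficient matrix of the polynomials $F_t$. It is open and invariant under scaling. By (5), we may assume

$$\theta_0=0,\qquad\theta=\sum_{i\in I}\tau_i\eta_i,\qquad I=\{i_1,\dots,i_k\}.$$

Now $y_s=0$ for $s\in A$. All other outputs, including the initial ones, and all inputs are free variables. For $1\le s<t$, we have $R_{ts}=\tau_{t-s}$ if $t-s\in I$ and $t-s\le n_a$, and $R_{ts}=0$ otherwise.

For the induction below, we allow any $I\subseteq\{1,\dots,d\}$ with $\min I=k$. Formula (3) becomes

$$F_t^I=\sum_{u\in A,\;u\le t}\Gamma^I_{tu}\sum_{i\in I}\tau_i\,\xi_{u,i}.\tag{6}$$

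Let $\langle I\rangle$ be the set of nonnegative integer combinations of the elements of $I\cap[1,n_a]$. By the positivity of the weights, $\Gamma^I_{tu}\ne0$ if and only if $t-u\in\langle I\rangle$. If $\tau_i$ is given weight $i$, then $\Gamma^I_{tu}$ is homogeneous of weight $t-u$.

Call $E\subseteq A$ *$I$-closed* if $t\in E$, $u\in A$ and $t-u\in\langle I\rangle$ together imply $u\in E$.

*Claim. If $E$ is $I$-closed and meets at most $|I|$ residue classes modulo $k$, then the $(F_t^I)_{t\in E}$ are linearly independent for some values of the free variables.*

Taking $E=A$ and $|I|=k$ gives (∗).

We prove the claim by induction on $|I|$. We may assume $E\ne\emptyset$. Put

$$u_0=\min E,\qquad i=\max I,\qquad\xi=\xi_{u_0,i}.$$

The variable $\xi$ is free. Otherwise we would have $i\le n_a$ and $u_0-i\in A$, and closedness would put $u_0-i$ in $E$.

For $t\in E$, only indices $u\in E$ contribute to (6). For these $u$ and for $i'\in I$, we have $u-i'\ge u_0-i$, with equality only at $(u,i')=(u_0,i)$. So $F_t^I$ is affine in $\xi$, with coefficient $\tau_i\Gamma^I_{tu_0}$. This coefficient vanishes exactly on

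$$E'\triangleq\{t\in E:t-u_0\notin\langle I\rangle\}.$$

The set $E'$ is $I$-closed, because $\langle I\rangle$ is closed under addition. Hence it is also $I'$-closed for $I'=I\setminus\{i\}$. As $k\in\langle I\rangle$, it misses the residue class of $u_0$, so it meets at most $|I'|$ classes.

If $I=\{k\}$, then $E'$ is empty. Otherwise, the induction hypothesis lets us fix the free variables so that the $(F_t^{I'})_{t\in E'}$ are independent. In either case, consider the polynomials

$$F_t^I\quad(t\in E'),\qquad\tau_i\Gamma^I_{tu_0}\quad(t\in E\setminus E').\tag{7}$$

They do not involve $\xi$, and they are linearly independent. Indeed, setting $\tau_i=0$ in a linear relation turns $F_t^I$ into $F_t^{I'}$, which shows that the coefficients on $E'$ vanish. The remaining polynomials are nonzero and have distinct weights.

Finally, (7) is the limit as $\xi\to\infty$ of the family $F_t^I$ $(t\in E')$, $F_t^I/\xi$ $(t\in E\setminus E')$. That family is therefore independent for large $\xi$. This proves the claim, and with it (∗).

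To define $Q$, return to the original vectors $v_j$ and take $\theta_0=C^T(CC^T)^{-1}\psi$. The maximal minors in (∗) are polynomials in $(y_t)_{t\notin A,\,t\ge1}$, whose coefficients are polynomials in $(\psi,w)$. Let $Q_A$ be the sum of the squares of all these coefficients. By (∗), $Q_A(\psi,\cdot)\not\equiv0$ for every $\psi$, and Lemma 4 applies whenever $Q_A(\psi,w)\ne0$. The product $Q\triangleq\prod_{A\ne\emptyset}Q_A$ has the required properties. □

### Proof of Corollary 1

We have $Q(\psi,w)\ne0$ for almost all $\psi$. By Theorem 1 and Fubini's theorem, for almost every $y$ we have $\rho_\psi(y)=1-\delta$ for almost all $\psi$.

Fix such a $y$. Let $\kappa_s\in[0,1]$ be the fraction of the ball with center $\hat\psi(y)$ and radius $s$ that is covered by $\Psi(y,\zeta)$. Then $\mathbb E\,\kappa_s=1-\delta$ for all $s>0$.

If $\operatorname{vol}\Psi<\infty$, then $1-\kappa_s\to1$ as $s\to\infty$. If $\hat\psi\in\operatorname{int}\Psi$, then $\kappa_s\to1$ as $s\to0$. By Fatou's lemma, these events have probabilities at most $\delta$ and $1-\delta$, respectively. Integrating against the density of $Y$ completes the proof. □

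### Proof of Theorem 2

**Lemma 6.** *Let $\vartheta\in\mathbb R^d$, and let $v_1,\dots,v_l\in\mathbb R^d$ be linearly independent. Along the noise-free trajectory of the model $\vartheta$, the determinant $\det[\varphi_t^Tv_j]_{t,j=1}^l$ is a nonzero polynomial in the initial outputs and the inputs.*

**Proof.** Passing to an echelon basis and using (5), we may assume $\vartheta=0$ and $v_j=\eta_{i_j}$. The entries are then $\xi_{t,i_j}$, with $y_s=0$ for $s\ge1$.

Give each $\xi_{t,i}$ that is an input or an initial output the value $x^{(t-i)^2}$. This assignment is consistent, and it covers the diagonal, since $i_t\ge t$. By the rearrangement inequality, the identity is the unique permutation $\sigma$ that minimizes $\sum_t(t-i_{\sigma(t)})^2$. The diagonal term thus has the strictly lowest power of $x$, and the determinant is nonzero. □

*Exactness.* The columns $\Phi_jv_i$ contain only outputs with lag at least $k\ge p+1$. They are therefore determined by the data preceding block $j$, and so is $\hat e_j(\psi^*)$.

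With $\theta=\theta^*$, the last column in $e_j(\psi^*)$ is the noise vector $N_{(j)}$ of the block. Conditionally on the earlier noises and on $\beta_1,\dots,\beta_{j-1}$, the variable $e_j(\psi^*)$ is a fixed linear form in $N_{(j)}$. It is symmetric, so its sign agrees with that of $\hat e_j(\psi^*)$ with conditional probability $1/2$. Hence $Z(\psi^*)$ is $\mathrm{Binomial}(J,1/2)$, and $\mathbb P(\psi^*\in\Psi_n)=1-\delta$.

*Exclusion of false values.* Fix $\psi\ne\psi^*$ and $\theta\in\Theta_\psi$. Let $\omega_j$ collect the last $n_a$ outputs before block $j$ and the inputs that appear in $\Phi_j$. Let $\bar\Phi(\vartheta,\omega)$ be the regressor matrix of the noise-free continuation from $\omega$ by the model $\vartheta$, and put

$$m(\vartheta,\omega)\triangleq\det[\bar\Phi v_1,\dots,\bar\Phi v_p,\;\bar\Phi(\vartheta-\theta)].$$

Only the last column in $e_j$ depends on the outputs of the block, and it is affine in them. Thus, for some vector polynomial $\ell$,

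$$e_j(\psi)=m(\theta^*,\omega_j)+\ell(\omega_j)^TN_{(j)},\qquad\hat e_j(\psi)=m(\hat\theta_j,\omega_j).$$

Since $\theta^*-\theta\notin V$, Lemma 6 gives $m(\theta^*,\cdot)\not\equiv0$.

By stability, the output approaches the stationary solution of the system geometrically fast. In the stationary regime, $\varphi_t$ and $\omega_j$ have densities. Indeed, the inputs have densities, and given all inputs and the earlier noises, $n_a$ consecutive outputs are an invertible affine function of $n_a$ noises. In particular, $\mathbb E[\varphi_t\varphi_t^T]$ is positive definite, while $\mathbb E[\varphi_tN_t]=0$.

By the ergodic theorem, almost surely $\hat\theta_j\to\theta^*$, and the empirical distribution of $(\hat\theta_j,\omega_j,N_{(j)})$ converges weakly to the law of $(\theta^*,\omega,N)$. Here $\omega$ has the stationary distribution and $N$ is an independent block of noises. The condition $e_j\hat e_j>0$ defines an open set, so the portmanteau theorem gives

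$$\liminf_{n\to\infty}\frac{Z(\psi)}J\;\ge\;\mathbb P\big(m\,(m+\ell^TN)>0\big)=\tfrac12+\tfrac12\,\mathbb P\big(|\ell^TN|<|m|\big)>\tfrac12 ,$$

where $m=m(\theta^*,\omega)$ and $\ell=\ell(\omega)$. We used that $m\ne0$ almost surely, and that $N$ is symmetric with a positive density. Since $c_J/J\to1/2$, the value $\psi$ is almost surely excluded for all large $n$. □
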